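\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\title{A Short Proof of the Bell-Number Bound\\
for the Workflow Satisfiability Problem\\
with User-Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Bell-Number Bound for the WSP}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the workflow satisfiability problem (WSP), each of $k$ steps has to be
given to one of $n$ users, respecting authorisations and constraints.
Suppose that the constraints are user-independent and can be checked in
polynomial time. Karapetyan, Gagarin and Gutin showed that a solution
inducing a given partition of the steps can then be found, or ruled out, in
polynomial time. Hence the WSP can be solved in $O^*(B_k)$ time, where $B_k$
is the Bell number, with $O(kn)$ memory beyond that needed for the
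constraints. The existing proofs rely on augmenting-path algorithms for
bipartite matching. We give a self-contained proof in which a classical
auction rule, justified by one inequality, replaces those algorithms and
their theory. We also show that, if exponential memory is allowed, the time
bound follows from a one-line recurrence with no matching algorithm at all.
\end{abstract}

\section{Introduction}

An instance of the \emph{workflow satisfiability problem} (WSP) consists of
a set $S$ of $k\ge1$ \emph{steps}, a set $U$ of $n$ \emph{users}, an
\emph{authorisation list} $A(u)\subseteq S$ for each user $u$, and a set $C$
of \emph{constraints}. A constraint is a pair $(T,\Theta)$, where
$T\subseteq S$ and $\Theta$ is a set of maps from $T$ to $U$. By a
\emph{plan} we mean a map $\pi:S\to U$. It is
\begin{itemize}
\item \emph{authorised} if $\pi^{-1}(u)\subseteq A(u)$ for every $u\in U$;
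\item \emph{eligible} if $\pi|_T\in\Theta$ for every $(T,\Theta)\in C$.
\end{itemize}
The task is to find a \emph{valid} plan, i.e.\ one with both properties, or
to report that there is none.

For example, let $S=\{s_1,s_2,s_3\}$ and take four users with $A(u_1)=S$,
$A(u_2)=\{s_1,s_2\}$, $A(u_3)=\{s_1\}$ and $A(u_4)=\{s_2\}$. Require one user
to perform both $s_1$ and $s_2$, and a different user to perform $s_3$. The
only valid plan gives $s_1$ and $s_2$ to $u_2$, and $s_3$ to $u_1$.

The WSP is NP-hard, and it is W[1]-hard when parameterised by
$k$~\cite{WaLi}. It becomes fixed-parameter tractable~\cite{Cohen} when every
constraint $(T,\Theta)$ is \emph{user-independent}, meaning that
$\phi\circ\theta\in\Theta$ for all $\theta\in\Theta$ and all permutations
$\phi$ of $U$. Here and below we make the usual assumption that the
eligibility of a plan can be checked in time $\tau$ polynomial in $k$, $n$
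and $|C|$. Authorisations are stored in a $k\times n$ table. Memory is
counted in words and excludes what is needed to store and check the
constraints. The notation $O^*$ hides polynomial factors.

The main result of Karapetyan, Gagarin and Gutin~\cite{KGG} is that the WSP
with user-independent constraints can be solved deterministically in
$O^*(B_k)$ time and $O(kn)$ memory, where $B_k$ is the number of partitions
of $S$. Their algorithm deals with each partition in $O(kn+k^3)$ time, apart
from checking constraints. The exponent is essentially optimal: under the
Strong Exponential Time Hypothesis, time $O^*(2^{ck\log k})$ is impossible
for every $c<1$~\cite{GuWa}.

In this paper we prove the same bounds from the definitions. The method is
to keep handing an unplaced block of the partition to the authorised user
who has been chosen least often, and who then drops any block held before.
Adding up how often the users have been chosen shows that this succeeds
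quickly whenever success is possible.

This rule is not new. It is the unit-increment case of the auctions of
Bertsekas~\cite{Bert} and of Demange, Gale and Sotomayor~\cite{DGS}, and it
is stated for bipartite matching in~\cite{NaLe,Nisan}. Our inequality is a
stripped-down form of the price-summing argument for such
auctions~\cite{ALT,Bert,Nisan}. What we contribute is the resulting short
proof for the WSP, and the matching-free proof of the time bound in
Section~\ref{sec:comparison}.

\section{Patterns and the Earlier Proofs}
\label{sec:patterns}

A \emph{pattern} is a partition of $S$ into non-empty \emph{blocks}. The
pattern of a plan $\pi$ consists of the non-empty sets $\pi^{-1}(u)$. These
are the complete patterns of~\cite{KGG}, written as partitions as
in~\cite{CGK}. A plan with pattern $P$ is the same thing as an injection
from $P$ to $U$, and we write $\pi(Q)$ for the user of a block $Q$.

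Suppose that plans $\sigma$ and $\pi$ have the same pattern. The bijection
$\sigma(Q)\mapsto\pi(Q)$ extends to a permutation $\phi$ of $U$, and
$\pi=\phi\circ\sigma$. So, as observed in~\cite{Cohen}, under
user-independent constraints
\begin{equation}
\label{eq:ui}
\text{the eligibility of a plan depends only on its pattern.}
\end{equation}

The proof in~\cite{KGG} enumerates the patterns $P$ and forms the bipartite
graph $G(P)$ in which a block $Q$ is adjacent to a user $u$ when
$Q\subseteq A(u)$. Theorem~1 of that paper says that some authorised plan
has pattern $P$ if and only if $G(P)$ has a matching of size $|P|$. This
holds because both objects are injections $\pi:P\to U$ with
$Q\subseteq A(\pi(Q))$ for all $Q\in P$.

The substance therefore lies in finding such an injection quickly. For
this, \cite{KGG} calls the Hungarian method, with a stopping rule proved by
decomposing a symmetric difference of matchings into paths and cycles. The
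shortest earlier proof we know is that of Crampton, Gutin and
Karapetyan~\cite[Theorem~1]{CGK}. It treats a weighted problem and also
calls the Hungarian method. The journal version~\cite{KPGG} of~\cite{KGG}
uses an augmenting-path search and Berge's theorem. We use none of these
tools, nor the graph $G(P)$.

\section{The Pattern-Backtracking Algorithm with Counters}
\label{sec:algorithm}

Section~\ref{sec:test} deals with a single pattern, and
Section~\ref{sec:search} runs through all of them.

\subsection{Testing a Pattern}
\label{sec:test}

In Algorithm~\ref{alg:test}, $b(u)$ is the block currently \emph{held} by
user $u$, or $\emptyset$ if there is none. The \emph{counter} $h(u)$ records
how many times $u$ has been chosen.

\begin{algorithm}[ht]
\caption{Test$(P)$\label{alg:test}}
Set $b(u)\gets\emptyset$ and $h(u)\gets0$ for all $u\in U$\;
\While{some block $Q\in P$ is held by nobody}{
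  Among the users $u$ with $Q\subseteq A(u)$, choose one with least
  $h(u)$\;\label{line:choose}
  \lIf{there is no such user, or $h(u)\ge|P|$,}{\Return UNSAT}
  \label{line:reject}
  Set $b(u)\gets Q$ and $h(u)\gets h(u)+1$\;
}
Let $\pi$ be the plan with $\pi^{-1}(u)=b(u)$ for all $u\in U$\;
\Return $\pi$ if it is eligible, and UNSAT otherwise\;
\end{algorithm}

Take $P=\{\{s_1,s_2\},\{s_3\}\}$ in our example. The block $\{s_1,s_2\}$ may
go to $u_1$ first. It is then displaced by $\{s_3\}$ and moves to $u_2$,
whose counter is still zero.

\begin{theorem}
\label{th:test}
Suppose that the constraints are user-independent and can be checked in time
$\tau$. Then Test$(P)$ returns a valid plan with pattern $P$ if there is
one, and UNSAT otherwise. It takes $O(kn+k^3+\tau)$ time and $O(kn)$ memory.
\end{theorem}

\begin{proof}
At any moment, let $R$ be the set of users chosen so far. They hold distinct
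blocks for which they are authorised, and all other users have counter zero.
So if the loop ends with every block held, then $\pi$ is an authorised plan
with pattern $P$, and the answer is correct by~\eqref{eq:ui}.

Next we show that the algorithm does not return from inside the loop if some
authorised plan $\sigma$ has pattern $P$. Consider the start of an iteration
that handles a block $Q$. When a user $u\in R$ was last chosen, the user
$\sigma(b(u))$ was also a candidate. Counters never decrease, so
$h(u)-1\le h(\sigma(b(u)))$. The users $\sigma(Q)$ and $\sigma(b(u))$,
$u\in R$, are all distinct. Hence
\begin{equation}
\label{eq:sum}
h(\sigma(Q))+\sum_{u\in R}\bigl(h(u)-1\bigr)
\;\le\;\sum_{v\in U}h(v)\;=\;\sum_{u\in R}h(u).
\end{equation}
Thus $h(\sigma(Q))\le|R|$, and $|R|<|P|$ because nobody holds $Q$. So $Q$
has a candidate whose counter is below $|P|$, as required.

Finally, at most $k$ counters are positive and none exceeds $k$, so there
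are at most $k^2$ increments. Listing the candidates of all blocks in
advance takes $O(kn)$ time and memory. With the unheld blocks kept on a
stack, an iteration takes $O(k)$ time, since the scan of a list can stop at
the first zero counter.
\qed
\end{proof}

\subsection{Searching the Patterns}
\label{sec:search}

\begin{theorem}[Karapetyan, Gagarin and Gutin~\cite{KGG}]
\label{th:main}
The WSP with user-independent constraints that can be checked in polynomial
time $\tau$ can be solved deterministically in
$O(B_k(kn+k^3+\tau))=O^*(B_k)$ time and $O(kn)$ memory.
\end{theorem}

\begin{proof}
Start with no blocks. Take a step that has not been placed, put it in turn
into each existing block and into a new block, and recurse. When all steps
are placed, run Test on the resulting pattern. Return the first plan found,
or UNSAT if none is found.

A pattern determines every choice on the way to it, so it occurs at exactly
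one leaf of the search tree. The answer is therefore correct by
Theorem~\ref{th:test}. The tree has $B_k$ leaves and depth $k$, so a
depth-first traversal takes $O(kB_k)$ time and $O(k)$ memory. The tests
account for the rest of the time, and they all reuse the same memory.
\qed
\end{proof}

The proof allows any rule for selecting the next step, and any pruning of
branches that contain no valid plan. The polynomial-time heuristics
of~\cite{KGG} can thus be added without affecting correctness or the bound
$O^*(B_k)$.

\section{Comparison with the Earlier Algorithms}
\label{sec:comparison}

The proof above relates to those of~\cite{CGK,KGG,KPGG} as follows.

\begin{enumerate}
\item Observation~\eqref{eq:ui} and the enumeration of patterns are common
to all the proofs.

\item The earlier proofs also need a procedure that finds augmenting paths,
the exchange of edges along such a path, and the theorem that a path exists
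whenever the matching is not maximum. Here a single loop and
inequality~\eqref{eq:sum} replace all three. Paths do not occur in the
analysis either, unlike in the treatments of auction rules
in~\cite{KNWW,NaLe}.

\item The saving is thus in the part that the earlier proofs import from the
literature. Some matching algorithm is unavoidable in Theorem~\ref{th:test}:
with singleton blocks and no constraints, the task is exactly to find a
matching covering one side of an arbitrary bipartite graph.
\end{enumerate}

For the time bound of Theorem~\ref{th:main} alone, however, no matching
algorithm is needed. The user-iterative algorithm of Cohen et
al.~\cite{Cohen} scans the users in order and records the partitions of
subsets of $S$ realised so far. The bound obtained for it there is
$O^*(3^kB_k\log B_k)$. Recording instead the first user at which a partition
is realised, in the manner of standard dynamic programming over subsets,
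gives a second short proof of the bound $O^*(B_k)$.

\begin{proposition}
\label{prop:dp}
For user-independent constraints that can be checked in polynomial time,
recurrence~\eqref{eq:dp} below solves the WSP in $O^*(B_k)$ time and
$O^*(B_k)$ memory.
\end{proposition}

\begin{proof}
Let $U=\{1,\dots,n\}$. For a partition $P$ of a subset of $S$, let $t(P)$ be
the least $j\ge0$ such that the blocks of $P$ can be given to distinct
authorised users among $1,\dots,j$. The minimum of an empty set is $\infty$.
Then $t(\emptyset)=0$ and, for $P\ne\emptyset$,
\begin{equation}
\label{eq:dp}
t(P)=\min\bigl\{u\in U:\ Q\subseteq A(u)\text{ and }
t(P\setminus\{Q\})<u\text{ for some }Q\in P\bigr\}.
\end{equation}
Indeed, the condition on $u$ says precisely that $u$ is the largest user in
some such assignment of $P$.

Every partition of a subset of $S$ is a pattern with at most one block
deleted, so there are at most $(k+1)B_k$ of them. Evaluating~\eqref{eq:dp}
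recursively, with the computed values stored in a balanced search tree,
therefore takes $O^*(B_k)$ time in total. For each pattern $P$ with
$t(P)<\infty$, following the minimising pairs $(Q,u)$ gives an authorised
plan with pattern $P$. By~\eqref{eq:ui}, it suffices to check these plans
for eligibility.
\qed
\end{proof}

\section{Conclusion}

For user-independent constraints that can be checked in polynomial time, the
time and memory bounds of Karapetyan, Gagarin and Gutin follow from an
enumeration of partitions and one inequality between counters. If
exponential memory is allowed, the time bound also follows from
recurrence~\eqref{eq:dp}.

Our results concern worst-case bounds, and we have run no experiments. It
remains to be seen whether counters can compete in practice with the
incremental matching of~\cite{KPGG}.

\begin{thebibliography}{99}

\bibitem{ALT}
Assadi, S., Liu, S.C., Tarjan, R.E.: An auction algorithm for bipartite
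matching in streaming and massively parallel computation models.
In: SOSA 2021, pp.~165--171. SIAM (2021)

\bibitem{Bert}
Bertsekas, D.P.: The auction algorithm: a distributed relaxation method for
the assignment problem. Ann. Oper. Res. 14, 105--123 (1988)

\bibitem{Cohen}
Cohen, D., Crampton, J., Gagarin, A., Gutin, G., Jones, M.: Iterative plan
construction for the workflow satisfiability problem.
J. Artif. Intell. Res. 51, 555--577 (2014). arXiv:1306.3649

\bibitem{CGK}
Crampton, J., Gutin, G., Karapetyan, D.: Valued workflow satisfiability
problem. In: SACMAT 2015. ACM (2015). arXiv:1501.07814

\bibitem{DGS}
Demange, G., Gale, D., Sotomayor, M.: Multi-item auctions.
J. Polit. Econ. 94(4), 863--872 (1986)

\bibitem{GuWa}
Gutin, G., Wahlstr\"om, M.: Tight lower bounds for the workflow
satisfiability problem based on the Strong Exponential Time Hypothesis.
arXiv:1508.06829 (2015)

\bibitem{KGG}
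Karapetyan, D., Gagarin, A., Gutin, G.: Pattern backtracking algorithm for
the workflow satisfiability problem with user-independent constraints.
In: FAW 2015. Springer (2015). arXiv:1412.7834

\bibitem{KPGG}
Karapetyan, D., Parkes, A.J., Gutin, G., Gagarin, A.: Pattern-based approach
to the workflow satisfiability problem with user-independent constraints.
J. Artif. Intell. Res. 66, 85--122 (2019). arXiv:1604.05636

\bibitem{KNWW}
Konrad, C., Naidu, K.K., Walton, A., Wang, Y.: On the Assadi--Liu--Tarjan
auction algorithm for bipartite matching: simplification, alternative
analysis, and hard instance. arXiv:2607.07439 (2026)

\bibitem{NaLe}
Naparstek, O., Leshem, A.: Expected time complexity of the auction algorithm
and the push relabel algorithm for maximal bipartite matching on random
graphs. arXiv:1401.0119 (2014)

\bibitem{Nisan}
Nisan, N.: Auction algorithm for bipartite matching. Blog post, Algorithmic
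Game Theory (2009)

\bibitem{WaLi}
Wang, Q., Li, N.: Satisfiability and resiliency in workflow authorization
systems. ACM Trans. Inf. Syst. Secur. 13(4), article 40 (2010)

\end{thebibliography}

\end{document}
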